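# Divergence of Rank-Based Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies optimize a black-box function by ranking random samples and moving toward the best ones. Their mean dynamics is the information-geometric optimization (IGO) flow. On general objectives, this flow is known to make progress only under truncation selection with an infinite population. In this paper, we show that no such guarantee exists for any finite population. We view a rank-based update as a sum of gradient steps on different quantiles, each with its own adaptive learning rate. For every population size and every non-constant monotone choice of weights, we give three counter-examples. With a fixed sampling radius, the iterates almost surely escape to infinity on a smooth coercive function with one critical point. They almost surely cycle forever on a smooth strongly convex function. With full covariance adaptation, the IGO flow can have an attracting periodic orbit in every dimension. Sharing one learning rate among the quantiles removes the first two failures.

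## Introduction

Evolution strategies are widely used for policy search, planning and hyperparameter tuning. They address the problem
$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$
by drawing a population from a Gaussian distribution and updating that distribution. CMA-ES (Hansen and Ostermeier 2001), natural evolution strategies (Wierstra et al. 2014) and the cross-entropy method (Rubinstein 1999) all weight the samples by rank. This makes them insensitive to outliers and invariant under increasing transformations of $f$.

However, ranks depend on the current distribution, so it is unclear what these methods optimize. Ollivier et al. (2017) identified their common mean dynamics, the IGO flow, and noted that it is not a gradient flow. They proved a substitute for one idealized rule: if an infinite population is truncated to its best fraction $q$, the $q$-quantile of $f$ never increases. The mean update of a finite population never has this form. To our knowledge, the following question has remained open: *for the weights that actual algorithms realize, does the flow improve anything, and must it converge?* We answer both parts in the negative.

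The idea comes from federated learning. Following Chen, Li, and Li (2020), Wu et al. (2023) show that averaging the steps of workers with separate adaptive learning rates can move a model uphill forever. Their method FAFED avoids this by sharing the rate. An evolution strategy has only one objective, but it contains the same mechanism. Each quantile of $f$ acts as a worker, and ranking divides that worker's gradient by the local spacing of the function values. We construct objectives on which these spacings disagree persistently.

**Contributions.** The following results hold for every population size and all non-constant monotone weights.

- With a fixed sampling radius, the algorithm can diverge almost surely, from every initial point, on a smooth coercive function with one critical point. Every quantile of the objective then tends to $+\infty$.
- On a smooth strongly convex function, the limit set can almost surely be a closed curve arbitrarily many sampling radii from the minimizer.
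- The IGO flow with full covariance adaptation can have an attracting periodic orbit. It therefore has no strict Lyapunov function in general.
- With a fixed radius and one shared learning rate, the iterates are bounded on all smooth coercive functions and converge on the convex ones.

| Setting | Reference | Objective | Conclusion |
|---|---|---|---|
| Truncation, infinite population | Ollivier et al. (2017); Akimoto and Ollivier (2013) | Arbitrary | One quantile improves |
| Isotropic flow, suitable weights | Akimoto, Auger, and Hansen (2012) | Convex quadratic | Converges |
| Any finite population, fixed radius | Theorem 1 | Coercive, one critical point | Can diverge |
| Any finite population, fixed radius | Theorem 2 | Strongly convex | Can cycle |
| Any finite population, full covariance flow | Theorem 3 | Smooth | Can cycle |

*Table 1: Long-run behavior of rank-based updates.*

## Related Works

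### Evolution Strategies

Akimoto et al. (2010) interpreted the rank-$\mu$ update of CMA-ES as a natural gradient step, and Ollivier et al. (2017) developed the general IGO framework. Akimoto and Ollivier (2013) extended quantile improvement to finite step sizes, still with truncation and an infinite population. For other weights, Akimoto, Auger, and Hansen (2012) proved global convergence of the isotropic flow on increasing transforms of convex quadratics, and local convergence near nondegenerate minima. Tang, Rybin, and Chang (2024) proved approximate stationarity for a rank-based method whose sampling radius is small relative to the target accuracy.

### Locally Adaptive Methods

Chen, Li, and Li (2020) and Wu et al. (2023) give one-dimensional examples in which two workers with small gradients outvote one worker with a large gradient. Their workers have freely chosen objectives, whereas ours must be the quantiles of a single function. Normalization is known to destroy gradient structure in per-example clipping (Song et al. 2021) and in group-normalized policy gradients (Patel, Wang, and Dhillon 2026). The lack of a potential does not by itself prevent convergence. Our cycles are also related to the non-transitivity of comparisons between random variables (Steinhaus and Trybuła 1959), although our objectives are deterministic.

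## Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. A function is *coercive* if it tends to $+\infty$ at infinity. It is *tie-free* if all its level sets have Lebesgue measure zero. The subscript $(i)$ refers to the sample with the $i$-th smallest value, and $f_{(i)}$ is that value.

> **Algorithm 1: Rank-based evolution strategy**
>
> **Input:** $m_0$, radius $\sigma>0$, weights $w_1,\dots,w_N$, step sizes $\eta_t$. For $t=0,1,\dots$:
> 1. Draw independent $Z_1,\dots,Z_N\sim\mathcal N(0,I_d)$ and sort them by $f(m_t+\sigma Z_i)$.
> 2. Set $m_{t+1}=m_t+\eta_t\sigma\sum_i w_iZ_{(i)}$.

**Assumption 1.** $N\ge2$, $w_1\ge\dots\ge w_N$ and $w_1>w_N$.

This covers truncation, centered ranks, logarithmic weights and negative weights. We put $\mu_k=w_k-w_{k+1}\ge 0$.

**Assumption 2.** The step sizes are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

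These are the usual conditions under which sampling noise averages out. Rescaling $x$ reduces every statement below to $\sigma=1$, which we assume in all derivations.

**Definition 1.** Let $f$ be tie-free and let $F_m$ be the distribution function of $f(m+Z)$. The *mean field* of Algorithm 1 is
$$V(m)=\mathbb E\sum_iw_iZ_{(i)}=\mathbb E\big[W(F_m(f(m+Z)))\,Z\big], \tag{2}$$
where
$$W(u)=N\sum_{i=1}^Nw_i\binom{N-1}{i-1}u^{i-1}(1-u)^{N-i}.$$
The equation $\dot m=V(m)$ is the fixed-radius *IGO flow* with weight function $W$.

The second equality in (2) follows by conditioning on one sample. By Assumption 1,
$$\mu(u):=-W'(u)=N(N-1)\sum_{k=1}^{N-1}\mu_k\binom{N-2}{k-1}u^{k-1}(1-u)^{N-1-k}>0\qquad(0<u<1).$$

## Local and Shared Learning Rates in Evolution Strategies

This section first presents the counter-examples and then a method with a shared rate. The supporting lemmas and the remaining proofs follow the references.

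### Divergence of Rank-Based Updates

Let $Q_u(m)$ be the $u$-quantile of $f(m+Z)$. When the quantiles are differentiable, integration by parts turns (2) into
$$V(m)=-\int_0^1\frac{\nabla_mQ_u(m)}{\partial_uQ_u(m)}\,\mu(u)\,du. \tag{3}$$
Thus worker $u$ descends its own objective $Q_u$ with its own rate $1/\partial_uQ_u$. Ideal truncation makes $\mu$ a point mass, which leaves a single worker. Every finite population has a continuum of workers.

We use (3) only as a guide, and Lemma 2 gives the rigorous version that we need. Write $x=(\xi,y)$ and $V=(V_\xi,V_y)$, and consider objectives
$$f(\xi,y)=\Psi(\delta\xi,\|y\|^2/2). \tag{4}$$
When the mean of $y$ is zero, the random value $r=\|y\|^2/2$ selects a worker with objective $\Psi(\cdot,r)$. For small $\delta$, the variable $a=\delta\xi$ approximately follows a positive multiple of
$$V_0(a)=-\int_0^\infty\frac{\nabla_a\Psi(a,r)}{\partial_r\Psi(a,r)}\,\nu(r)\,dr, \tag{5}$$
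where the probability density $\nu$ does not depend on $\Psi$. Lemma 3 supplies a smooth curve $s:\mathbb R\to\mathbb R^2$, supported in a bounded interval $(r_0,r_1)$ with $r_0>0$, and a number $\omega>0$ such that
$$\int s\,\nu\,dr=0,\qquad M:=-\int s's^\top\nu\,dr=2I+\omega\Omega. \tag{6}$$

**Theorem 1.** *Under Assumption 1, let $d\ge6$ and $\sigma>0$. There is a coercive $C^\infty$ function $f$, with Lipschitz gradient and exactly one critical point, such that the following holds. For every $m_0$ and all step sizes satisfying Assumption 2, Algorithm 1 has $\|m_t\|\to\infty$ almost surely. In particular, $f(m_t)\to\infty$ and $Q_u(m_t)\to\infty$ for every $u\in(0,1)$.*

*Proof.* Take $\xi\in\mathbb R$, let $T(a)=(\cos a,\sin a)^\top$, and define $f$ by (4) with
$$\Psi(a,r)=r+\varepsilon\,s(r)^\top T(a)+\varepsilon^3\sqrt{1+a^2}.$$
For small $\varepsilon>0$ we have $\partial_r\Psi\in[\frac12,\frac32]$. The function $f$ is smooth, coercive and tie-free. Its Hessian is bounded because $s$ has compact support. At a critical point, $\nabla_yf=(\partial_r\Psi)y$ forces $y=0$. Then $f(\xi,0)=\varepsilon^3\sqrt{1+\delta^2\xi^2}$ forces $\xi=0$.

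*The drift.* Expand (5), using (6) and $T'=\Omega T$. Uniformly in $a$,
$$
\begin{aligned}
V_0(a)&=-\varepsilon\int s^\top T'\,\nu\,dr+\varepsilon^2\int(T^\top s')(s^\top T')\,\nu\,dr+O(\varepsilon^3)\\
&=-\varepsilon^2\,T^\top M\Omega T+O(\varepsilon^3)=\omega\varepsilon^2+O(\varepsilon^3).
\end{aligned}
$$
Fix $\varepsilon$ so that $\inf_aV_0(a)>0$. Let $\psi(a,\cdot)$ be the inverse of $\Psi(a,\cdot)$ on $\mathbb R$. The first and second derivatives of $\Psi$ and $\psi$ are bounded, so the uniform part of Lemma 2 applies. Fix $\delta$ so that $\inf_\xi V_\xi(\xi,0)>0$. Since $V$ is Lipschitz by Lemma 1(i), there is $c>0$ with
$$V_\xi(\xi,y)\ge c\qquad\text{whenever }\|y\|\le c. \tag{7}$$

*The $y$-coordinate vanishes.* Write $m_t=(\xi_t,y_t)$. Since $f$ increases strictly with $\|y\|$, Lemma 1(ii) with $e=(0,y/\|y\|)$ gives $\langle y,V_y(\xi,y)\rangle<0$ for $y\ne0$. Moreover,
$$\mathbb E[\|y_{t+1}\|^2\mid m_t]\le\|y_t\|^2+2\eta_t\langle y_t,V_y(m_t)\rangle+O(\eta_t^2).$$
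By Fact 1, almost surely $\|y_t\|$ converges and $\sum_t\eta_t|\langle y_t,V_y(m_t)\rangle|<\infty$.

Suppose the limit is positive. Along a subsequence, $y_t\to y_\infty\neq0$ and $\langle y_t,V_y(m_t)\rangle\to0$. The functions $f(\xi_t+\xi,y)-f(\xi_t,0)$ are equi-Lipschitz on compact sets, so a further subsequence converges locally uniformly to some $f_\infty$. This limit depends on $y$ only through $r$ and increases in $r$ with slope at least $\frac12$. Hence it is tie-free. By dominated convergence, its mean field $V^\infty$ satisfies $\langle y_\infty,V^\infty_y(0,y_\infty)\rangle=0$, contradicting Lemma 1(ii). Therefore $y_t\to0$.

*Divergence.* The difference $\xi_t-\sum_{j<t}\eta_jV_\xi(m_j)$ is a martingale bounded in $L^2$, so it converges almost surely. Now (7) and $\sum_t\eta_t=\infty$ give $\xi_t\to+\infty$. The last assertion follows from coercivity. ∎

In this example, the quantiles that are currently improving receive larger rates than those that are getting worse. The roles rotate as $\xi$ grows, and all quantiles end up worse. The next theorem shows that strong convexity does not restore convergence.

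**Theorem 2.** *Under Assumption 1, let $d\ge7$, $\sigma>0$ and $D>0$. There is a strongly convex $C^\infty$ function $f$ with Lipschitz gradient whose IGO flow has a non-constant periodic orbit $\mathcal O$ at distance at least $D\sigma$ from the minimizer. For every $m_0$ and all step sizes satisfying Assumption 2, the set of limit points of Algorithm 1 is almost surely exactly $\mathcal O$.*

We next allow the covariance to adapt. For independent samples $x_i\sim\mathcal N(m,\Sigma)$ and a learning-rate ratio $\lambda>0$, consider
$$\dot m=\mathbb E\sum_iw_i(x_{(i)}-m),\qquad \dot\Sigma=\lambda\,\mathbb E\sum_iw_i\big[(x_{(i)}-m)(x_{(i)}-m)^\top-\Sigma\big]. \tag{8}$$
This is the mean dynamics of pure rank-$\mu$ CMA-ES. For $\lambda=1$ it is the IGO flow on the family of all Gaussians.

**Theorem 3.** *Under Assumption 1, let $d\ge1$ and $\lambda>0$. There is a bounded tie-free $C^\infty$ function $f$ for which (8) has a non-constant hyperbolic attracting periodic orbit with $\Sigma\succ0$. Hence, from an open set of initial distributions, the flow neither converges nor concentrates.*

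**Remark 1.** (Lyapunov Functions) On the objectives of Theorems 2 and 3, no function of the sampling distribution decreases strictly along all non-constant trajectories. Truncation weights satisfy Assumption 1, so Theorem 1 also shows that quantile improvement fails at every finite population size.

**Remark 2.** (Scope) The objectives depend on the weights and, in Theorems 1 and 2, on $\sigma$. The first two are ill-conditioned, and the third is multimodal. Thus they do not contradict guarantees in which $\sigma$ is chosen small after $f$ is fixed. We do not treat mirrored sampling, elitism or the evolution paths of full CMA-ES.

### The Shared-Rate Method

The local rates are also visible in a single population. For $1\le k<N$, put
$$J_k(m)=\mathbb Ef_{(k)},\qquad \Delta_k=f_{(k+1)}-f_{(k)},\qquad S_k=\sum_{i\le k}Z_{(i)}.$$
Lemma 5 shows that $\Delta_kS_k$ is an unbiased estimate of $-\nabla J_k$. On the other hand,
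$$\sum_iw_iZ_{(i)}=\sum_{k<N}\mu_k\frac{\Delta_kS_k}{\Delta_k}+w_N\sum_iZ_i,$$
and the last term has mean zero. So Algorithm 1 divides each gradient estimate by its own spacing. Following the design principle of FAFED, Algorithm 2 uses one divisor, fixed before the population is drawn.

> **Algorithm 2: Shared-rate evolution strategy**
>
> **Input:** as in Algorithm 1, together with $\beta\in(0,1)$, $0<\rho\le\bar\rho$ and $v_0\ge0$. For $t=0,1,\dots$:
> 1. Set $A_t=\min\{\sqrt{v_t}+\rho,\bar\rho\}$.
> 2. Draw and sort a population as in Algorithm 1, and set $g_t=\sum_{k<N}\mu_k\Delta_kS_k$.
> 3. Set $m_{t+1}=m_t+\eta_t\sigma g_t/A_t$ and $v_{t+1}=\beta v_t+(1-\beta)(f_{(N)}-f_{(1)})^2$.

### Convergence Analysis of the Shared-Rate Method

**Theorem 4.** *Under Assumptions 1 and 2, let $f$ be coercive with $L$-Lipschitz gradient, and let $J=\sum_{k<N}\mu_kJ_k$. Almost surely, the iterates of Algorithm 2 are bounded, $J(m_t)$ converges, and $\liminf_t\|\nabla J(m_t)\|=0$. If $f$ is also convex, then $m_t$ converges almost surely to a minimizer of $J$. Every stationary point of $J$ satisfies $\|\nabla f\|\le L\sigma\sqrt{Nd}$.*

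**Remark 3.** (Cause of the Failure) Theorem 4 applies to the objectives of Theorems 1 and 2, with the same weights, radius and step sizes. Its proof is a standard stochastic gradient argument, and we include it to isolate the effect of the local rates. The price of sharing is the loss of invariance under increasing transformations of $f$.

## Conclusion

We showed that ranking gives each quantile of the objective its own adaptive learning rate. For every finite population, the disagreement among these rates can cause divergence on a function with one critical point and cycling on a strongly convex function. Cycles also occur with full covariance adaptation, so the Gaussian IGO flow has no general improvement guarantee. Whether the covariance-adaptive flow can cycle on a convex objective remains open.

## References

- Akimoto, Y.; Auger, A.; and Hansen, N. 2012. Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. *PPSN*. arXiv:1206.4968.
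- Akimoto, Y.; Nagata, Y.; Ono, I.; and Kobayashi, S. 2010. Bidirectional relation between CMA evolution strategies and natural evolution strategies. *PPSN*.
- Akimoto, Y.; and Ollivier, Y. 2013. Objective improvement in information-geometric optimization. *FOGA*. arXiv:1211.3831.
- Benaïm, M. 1999. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- Brandière, O.; and Duflo, M. 1996. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32.
- Chen, X.; Li, X.; and Li, P. 2020. Toward communication efficient adaptive gradient method. *FODS*. arXiv:2109.05109.
- Guckenheimer, J.; and Holmes, P. 1983. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer.
- Hansen, N.; and Ostermeier, A. 2001. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation* 9.
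- Mnih, A.; and Rezende, D. 2016. Variational inference for Monte Carlo objectives. *ICML*.
- Ollivier, Y.; Arnold, L.; Auger, A.; and Hansen, N. 2017. Information-geometric optimization algorithms: A unifying picture via invariance principles. *JMLR* 18.
- Patel, N.; Wang, F.; and Dhillon, I. S. 2026. ODRPO: Ordinal decompositions of discrete rewards for robust policy optimization. arXiv:2605.12667.
- Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.* 34.
- Robbins, H.; and Siegmund, D. 1971. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*.
- Rubinstein, R. 1999. The cross-entropy method for combinatorial and continuous optimization. *Methodol. Comput. Appl. Probab.* 1.
- Song, S.; Steinke, T.; Thakkar, O.; and Thakurta, A. 2021. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.
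- Steinhaus, H.; and Trybuła, S. 1959. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.* 7.
- Tang, Z.; Rybin, D.; and Chang, T.-H. 2024. Zeroth-order optimization meets human feedback: Provable learning via ranking oracles. *ICLR*.
- Wierstra, D.; Schaul, T.; Glasmachers, T.; Sun, Y.; Peters, J.; and Schmidhuber, J. 2014. Natural evolution strategies. *JMLR* 15.
- Wu, X.; Huang, F.; Hu, Z.; and Huang, H. 2023. Faster adaptive federated learning. *AAAI*. arXiv:2212.00974.

## Basic Lemmas

We use four published results. Below, $C$ denotes a finite constant that may change from line to line.

**Fact 1** (Robbins and Siegmund 1971). Let $X_t,Y_t\ge0$ be adapted, and let $b_t\ge0$ be deterministic and summable. If $\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+b_t)X_t-Y_t+b_t$, then almost surely $X_t$ converges and $\sum_tY_t<\infty$.

Facts 2 and 3 concern a recursion $m_{t+1}=m_t+\eta_t(V(m_t)+e_{t+1})$ under Assumption 2. Here $V$ is smooth and Lipschitz, and the $e_t$ are martingale differences with uniformly bounded conditional fourth moments.

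**Fact 2** (Benaïm 1999, Sections 4 and 5). If $(m_t)$ is almost surely bounded, then its set of limit points is almost surely compact and invariant under the flow of $V$. The flow restricted to this set has no proper attractor.

**Fact 3** (Brandière and Duflo 1996). Suppose that $V(m^*)=0$ and that $DV(m^*)$ has an eigenvalue with positive real part. If the conditional covariance of $e_{t+1}$ is uniformly positive definite for $m_t$ near $m^*$, then $\mathbb P(m_t\to m^*)=0$.

**Fact 4** (see Guckenheimer and Holmes 1983).

(a) Hyperbolic attracting periodic orbits persist under $C^1$-small perturbations.

(b) For $\omega>0$, the field $Y(\zeta)=(1-\|\zeta\|^2)\zeta+\omega\Omega\zeta$ is structurally stable on any centered closed disc of radius at least $2$. Every sufficiently $C^1$-close field has exactly one zero in the disc, which is a hyperbolic source. It also has an attracting periodic orbit near the unit circle, which attracts every other point of the disc.

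(c) For $\lambda>0$ and small $b>0$, the Rayleigh system $\dot\zeta_1=\zeta_2$, $\dot\zeta_2=2\lambda(-\zeta_1+b(\zeta_2-\zeta_2^3))$ has a hyperbolic attracting periodic orbit.

**Lemma 1.** *Let $f$ be continuous and tie-free.*

*(i) The field $V$ is smooth with bounded derivatives. The vector $\sum_iw_iZ_{(i)}$ has all moments bounded uniformly in $m$. Its covariance is positive definite and continuous in $m$.*

*(ii) Let $e$ be a unit vector. If $f(m+v+te)>f(m+v-te)$ for all $v\perp e$ and $t>0$, then $\langle e,V(m)\rangle<0$.*

*Proof.* (i) Let $\varphi$ be the standard Gaussian density. Then
$$V(m)=\sum_i\int w_{\mathrm{rank}(x_i)}\,(x_i-m)\prod_j\varphi(x_j-m)\,dx.$$
The first factor is bounded and does not depend on $m$. Every $m$-derivative of the remaining kernel has a finite $L^1$ norm independent of $m$. This proves the claim on $V$, and the same argument shows that the covariance is continuous. The moment bound follows from $\|\sum_iw_iZ_{(i)}\|\le\max_i|w_i|\sum_i\|Z_i\|$. For $e\ne0$, the variable $\langle e,\sum_iw_iZ_{(i)}\rangle$ always equals one of finitely many nonzero linear forms in $(Z_1,\dots,Z_N)$. It therefore has no atom, and its variance is positive.

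(ii) Since $f$ is continuous and the Gaussian has full support, $F_m$ is strictly increasing on the range of $f$. The function $W$ is strictly decreasing. In (2), pair $Z=v+te$ with $Z=v-te$. The two points have equal density, and the first has strictly smaller weight. ∎

For the next two lemmas, let $\xi\in\mathbb R^p$ and $y\in\mathbb R^{d-p}$ with $d-p\ge5$. Let $\Gamma$ and $\gamma$ be the distribution function and density of $\|y\|^2/2$ for standard Gaussian $y$. On $r>0$ we have $\gamma(r)\propto r^{(d-p)/2-1}e^{-r}$. Hence $\Gamma\in C^2(\mathbb R)$, with bounded first and second derivatives. Define
$$\nu(r)=\kappa^{-1}\mu(\Gamma(r))\,\gamma(r)^2,$$
where $\kappa>0$ makes $\nu$ a probability density.

**Lemma 2.** *Let $\Psi:\mathbb R^p\times[0,\infty)\to\mathbb R$ and $\psi:\mathbb R^p\times\mathbb R\to\mathbb R$ be smooth, with*
$$\partial_r\Psi>0,\qquad\psi(a,\Psi(a,r))=r,\qquad\Psi(a,r)\le c\iff r\le\psi(a,c).$$
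*Suppose the first and second derivatives of $(a,a')\mapsto\psi(a',\Psi(a,r))$ are bounded on compact sets, uniformly in $r$. Then, as $\delta\to0$, the mean field of (4) satisfies*
$$(\kappa\delta)^{-1}V_\xi(a/\delta,0)\to V_0(a)$$
*in $C^1$ on compact sets, with $V_0$ as in (5). If the derivative bounds hold on all of $\mathbb R^{2p}$, the convergence is also uniform on $\mathbb R^p$.*

*Proof.* Let $R_1,\dots,R_N$ be independent with density $\gamma$. Let $\Pi(a_1,\dots,a_N)$ be the expected weight of the first sample when the values $\Psi(a_j,R_j)$ are ranked. Given $R_1=r$, the other samples beat the first independently, with probabilities $u_j=\Gamma(\psi(a_j,\Psi(a_1,r)))$. Hence
$$\Pi=\int P(u_2,\dots,u_N)\,\gamma(r)\,dr$$
for a polynomial $P$ with $NP(u,\dots,u)=W(u)$. So $\Pi$ is bounded, and it is $C^2$ by dominated convergence.

Let $\Pi_\delta$ be the convolution of $\Pi$ with $\mathcal N(0,\delta^2I)$. With independent standard Gaussians $Z_j\in\mathbb R^p$,
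$$V_\xi(a/\delta,0)=N\,\mathbb E\big[\Pi(a+\delta Z_1,\dots,a+\delta Z_N)Z_1\big]=N\delta\,\nabla_1\Pi_\delta(a,\dots,a).$$
Gaussian mollifications of a bounded $C^2$ function converge in $C^2$ on compact sets. Under the global bounds, $\nabla\Pi$ is Lipschitz, so $\nabla\Pi_\delta\to\nabla\Pi$ uniformly. Finally, $\partial_c\psi=1/\partial_r\Psi$ at $c=\Psi(a,r)$, which gives
$$N\nabla_1\Pi(a,\dots,a)=\int W'(\Gamma(r))\,\gamma(r)^2\,\frac{\nabla_a\Psi}{\partial_r\Psi}\,dr=\kappa V_0(a).\qquad∎$$

**Lemma 3.** *There are $0<r_0<r_1<\infty$, $s\in C_c^\infty((r_0,r_1);\mathbb R^2)$ and $\omega>0$ satisfying (6).*

*Proof.* The density $\nu$ is smooth and positive on $(0,\infty)$ and tends to zero at $0$. Hence $\nu'>0$ on some interval $(r_0,r_1)$. Choose a nonzero test function $s_1$ on this interval with $\int s_1\nu=0$. For any test function $s_2$,
$$\int(s_1s_2'-s_1's_2)\,\nu=-\int s_2\,(2s_1'\nu+s_1\nu'). \tag{9}$$
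Suppose (9) vanished whenever $\int s_2\nu=0$. Then $2s_1'\nu+s_1\nu'$ would be a constant multiple of $\nu$. The constant is zero because $s_1$ vanishes near the endpoints. This gives $(s_1^2\nu)'=0$ and so $s_1=0$, a contradiction.

Thus some $s_2$ with $\int s_2\nu=0$ makes (9) nonzero. For $s=(s_1,s_2)^\top$, the skew part of $M=-\int s's^\top\nu$ is then nonzero, and $s_1,s_2$ are linearly independent. Consequently $M+M^\top=\int ss^\top\nu'$ is positive definite.

Replacing $s$ by $Bs$ replaces $M$ by $BMB^\top$ and multiplies its skew part by $\det B$. Choose $B$ to make the symmetric part $2I$. Composing with a reflection if necessary makes $\omega>0$. ∎

For the next lemma, let $\theta$ list the entries of $m$ and the upper-triangular entries of $\Sigma-I$. Let $p_\theta$ be the corresponding Gaussian density, and put
$$\alpha_f(\theta)=\mathbb E\sum_iw_i\nabla_\theta\log p_\theta(x_{(i)}).$$

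**Lemma 4.** *Let $P_l,P^*_l$ (for finitely many $l$) and $U$ be expectations of polynomials under $p_\theta$. On any compact set of parameters, the field*
$$\sum_l\big(P^*_l\nabla P_l-P_l\nabla P^*_l\big)+\nabla U \tag{10}$$
*is a $C^1$ limit of positive multiples of fields $\alpha_f$, with $f$ bounded, smooth and tie-free.*

*Proof.* Multiplying the polynomials by a wide smooth cutoff changes their expectations arbitrarily little in $C^2$ on the compact set. So we may assume that
$$\tau:=(P_1,P_1^*,P_2,P_2^*,\dots)^\top=\mathbb E_\theta T(x),\qquad U=\mathbb E_\theta h(x),$$
with $T$ and $h$ smooth and compactly supported. Then (10) equals $D\tau^\top M_0\tau+\nabla U$, where $M_0$ is block diagonal with blocks $-\Omega$.

*Step 1: a curve.* Choose $\chi_l\in C_c^\infty(0,1)$ with disjoint supports and $\int\chi_l^2\mu=2$. Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi\mu=1$. Let the $l$-th block of $s(u)$ be $j^{-1/2}\chi_l(u)(\cos ju,\sin ju)^\top$. By the Riemann–Lebesgue lemma, as $j\to\infty$,
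$$M_1:=-\int s's^\top\mu\to M_0,\qquad\int s\mu=o(j^{-1/2}).$$
Subtracting $\chi\int s\mu$ from $s$ changes $M_1$ by $o(1)$. We may therefore fix $s$ with $\int s\mu=0$ and $M_1$ as close to $M_0$ as desired.

*Step 2: a noisy objective.* For small $\varepsilon$, the map
$$c\mapsto c+\varepsilon s(c)^\top T(x)+\varepsilon^2\chi(c)h(x)$$
is an increasing diffeomorphism of $[0,1]$ that equals the identity near both endpoints. Let $\Psi(x,\cdot)$ be its inverse. Give each sample $x$ the value $\Psi(x,R)$, with an independent uniform $R\in[0,1]$. This value has distribution function
$$F_\theta(c)=c+\varepsilon s(c)^\top\tau(\theta)+\varepsilon^2\chi(c)U(\theta).$$
Condition on one sample, integrate by parts and substitute $u=F_\theta(c)$. The resulting field is
$$\alpha(\theta)=\int_0^1W(F_\theta(c))\,\partial_c\nabla_\theta F_\theta(c)\,dc=\int_0^1(\nabla_\theta F_\theta)\big(F_\theta^{-1}(u)\big)\,\mu(u)\,du.$$
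The integrand is smooth in $(\varepsilon,\theta,u)$, and $F_\theta^{-1}(u)=u-\varepsilon s(u)^\top\tau+O(\varepsilon^2)$. Since $\int s\mu=0$, we obtain, in $C^1$ on the compact set,
$$\alpha=\varepsilon^2\big(D\tau^\top M_1\tau+\nabla U\big)+O(\varepsilon^3).$$
Fix a sufficiently small $\varepsilon$.

*Step 3: removing the noise.* Let $x[1]$ be the first coordinate of $x$, and define
$$f_K(x)=-\cos\Big(\pi\,\Psi\big(x,\ \pi^{-1}\arccos(\cos Kx[1])\big)\Big).$$
Near the kinks of the triangle wave, $f_K=-\cos Kx[1]$, so $f_K$ is smooth. For large $K$ it is piecewise strictly monotone in $x[1]$, hence tie-free. The outer function $-\cos(\pi\,\cdot)$ is increasing on $[0,1]$ and does not affect ranks.

Let the population have any joint density. By the Riemann–Lebesgue lemma, the samples and their phases $Kx_i[1]\bmod2\pi$ converge jointly in law, as $K\to\infty$, to the samples with independent uniform phases. Ties have probability zero in the limit. So the weight of the first sample under $f_K$ converges weak-$*$ in $L^\infty(\mathbb R^{dN})$ to its conditional expectation, given the samples, in Step 2.

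The field $\alpha_{f_K}$ and its derivative are integrals of this weight against $N\nabla_\theta p_\theta(x_1)\prod_{i\ge2}p_\theta(x_i)$ and its $\theta$-derivative. These kernels form a compact subset of $L^1$ as $\theta$ ranges over the compact set. Hence $\alpha_{f_K}\to\alpha$ in $C^1$. ∎

The last lemma uses a leave-one-out baseline, as in Mnih and Rezende (2016), and the classical convexity argument for chance constraints.

**Lemma 5.** *Let $f$ have an $L$-Lipschitz gradient and let $k<N$. Then $\nabla J_k=-\mathbb E[\Delta_kS_k]$, this gradient is $LNd$-Lipschitz, and $\|\nabla J_k-\nabla f\|\le L\sqrt{Nd}$. If $f$ is convex, so is $J_k$.*

*Proof.* Differentiating the Gaussian density gives $\nabla J_k=\sum_i\mathbb E[f_{(k)}Z_i]$. The $k$-th smallest value among the samples other than $i$ is independent of $Z_i$, so we may subtract it from $f_{(k)}$ in the $i$-th term. It equals $f_{(k+1)}$ if sample $i$ has rank at most $k$, and $f_{(k)}$ otherwise. This proves the first claim.

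Let $Z^*=\max_i\|Z_i\|$. Order statistics commute with adding a constant and are $1$-Lipschitz in the maximum norm. Using the same $Z_i$ at $m$ and $m'$, we get
$$\big|f_{(k)}(m')-f_{(k)}(m)-(f(m')-f(m))\big|\le L\|m'-m\|Z^*.$$
Since $\mathbb E(Z^*)^2\le Nd$, the function $J_k-f$ is $L\sqrt{Nd}$-Lipschitz. Multiplying the expression inside the absolute value by the centered vector $\sum_iZ_i$, taking expectations and applying Cauchy–Schwarz shows that $\nabla J_k$ is $LNd$-Lipschitz.

Marginals of log-concave functions are log-concave (Prékopa 1973). So for convex $f$, the function $F_m(c)=\int\mathbf 1\{f(x)\le c\}\varphi(x-m)\,dx$ is log-concave in $(m,c)$. The epigraph $\{(m,c):F_m(c)\ge u\}$ of $Q_u$ is therefore convex. Finally, $J_k$ is the average of $Q_u$ over $u\sim\mathrm{Beta}(k,N+1-k)$. ∎

## Proofs of Theorems

### Proof of Theorem 2

*Step 1: the level sets.* Take $\xi\in\mathbb R^2$ and the curve $s$ of Lemma 3. Let $S=\max\{1,\sup\|s\|,\sup\|s'\|\}$, and define
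$$h(a)=H(\|a\|^2/2),\qquad H(0)=0,\qquad H'(t)=1+\frac{2t}{\varepsilon^2(1+t)},$$
$$\psi(a,c)=c+s(c)^\top a-h(a).$$
Direct differentiation gives $I\preceq\nabla^2h\preceq(1+3\varepsilon^{-2})I$. The ratio $h(a)/\|a\|$ increases with $\|a\|$ and is at most $\|\nabla h(a)\|$. For fixed $a\neq0$ it tends to infinity as $\varepsilon\to0$. Thus, for small $\varepsilon$,
$$h(a)>r_1+S\|a\|\quad\text{and}\quad\|\nabla h(a)\|>2S\qquad\text{whenever }\|a\|\ge\tfrac1{2S}. \tag{11}$$

We claim that $\partial_c\psi\in[\frac12,\frac32]$ wherever $\psi\ge0$. If $c\notin(r_0,r_1)$, the derivative equals $1$. Otherwise, $\psi\ge0$ and (11) force $\|a\|<1/(2S)$, so $|s'(c)^\top a|\le\frac12$.

Also $\psi(a,c)\to\pm\infty$ as $c\to\pm\infty$. So for each $r\ge0$, the equation $\psi(a,c)=r$ has exactly one solution $c=\Psi(a,r)$, and $\Psi$ is smooth. Whenever $r+h(a)\notin(r_0,r_1)$, uniqueness gives $\Psi=r+h(a)$. In particular, $\psi(a',\Psi(a,r))=r+h(a)-h(a')$ for $r\ge r_1$. All hypotheses of the local part of Lemma 2 follow.

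*Step 2: strong convexity.* For $\delta\in(0,1]$, put
$$g(x)=\Psi(\delta\xi,\|y\|^2/2),\qquad q(x)=\|y\|^2/2+h(\delta\xi),\qquad\ell(c)=(\delta s(c),0)\in\mathbb R^d.$$
Then $g+\ell(g)^\top x=q$ and $\nabla^2q\succeq\delta^2I$. Differentiating twice gives
$$(1+\ell'^\top x)\,\nabla^2g=\nabla^2q-\ell'\nabla g^\top-\nabla g\,\ell'^\top-(\ell''^\top x)\nabla g\nabla g^\top,$$
where $1+\ell'^\top x\in[\frac12,\frac32]$. On the compact set $\{r_0\le g\le r_1\}$, Young's inequality yields
$$\nabla^2g\succeq\tfrac{\delta^2}3I-C_0\nabla g\nabla g^\top$$
for some $C_0>0$. Outside this set, $g=q$.

Choose a smooth convex $\Theta$ with $\Theta'\ge1$, with $\Theta''\ge C_0\Theta'$ on $[r_0,r_1]$, and with $\Theta''=0$ beyond $r_1+1$. Then $f=\Theta\circ g$ satisfies $\nabla^2f\succeq\frac{\delta^2}3I$. Its Hessian is bounded, because $f$ is an affine function of $q$ outside a compact set. Its minimizer is $0$, because $g=q$ near $0$. Both $f$ and $g$ are tie-free, and they have the same ranks and hence the same mean field $V$.

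*Step 3: the field far from the origin.* As in Theorem 1,
$$\langle y,V_y(\xi,y)\rangle<0\qquad\text{for }y\ne0. \tag{12}$$
The plane $y=0$ is invariant by symmetry.

Now let $a=\delta\xi$ satisfy $\|a\|\ge1/(2S)$, and let $e=a/\|a\|$. For $v\perp e$ and $t>0$, put $a_\pm=a+v\pm te$. The numbers $\|a_\pm\|^2/2$ differ by $2t\|a\|$, and their midpoint is at least $\|a\|^2/2$. Since $H'$ is positive and increasing, (11) gives
$$h(a_+)-h(a_-)\ge t\|a\|H'(\|a\|^2/2)=t\|\nabla h(a)\|>2St.$$
Therefore $\psi(a_+,c)<\psi(a_-,c)$ for all $c$, and so $\Psi(a_+,r)>\Psi(a_-,r)$ for all $r\ge0$. By Lemma 1(ii), for every $y$,
$$\langle\xi,V_\xi(\xi,y)\rangle<0\qquad\text{whenever }\|\delta\xi\|\ge\tfrac1{2S}. \tag{13}$$

*Step 4: the field near the origin.* Since $-\nabla_a\Psi/\partial_r\Psi=\nabla_a\psi$, formula (5) becomes
$$V_0(a)=\bar s(a)-\nabla h(a),\qquad\bar s(a)=\int s(\Psi(a,r))\,\nu(r)\,dr.$$
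We have $|\Psi-r|\le h(a)+S\|a\|$ and $\int s\nu=0$. So, for $\|a\|\le1/(2S)$,
$$\|\bar s(a)\|\le Sh(a)+S^2\|a\|\le\tfrac12\|\nabla h(a)\|+S^2\|a\|.$$
In this range $H'(\|a\|^2/2)>\|a\|^2/(2\varepsilon^2)$. Consequently,
$$\langle a,V_0(a)\rangle\le\|a\|^2\big(S^2-\tfrac12H'(\|a\|^2/2)\big)<0\qquad\text{for }2S\varepsilon\le\|a\|\le\tfrac1{2S}. \tag{14}$$

For $\|a\|\le2S\varepsilon$, we have $\nabla h=O(\varepsilon)$ and $\Psi=r+O(\varepsilon)$. Hence, uniformly in $r$,
$$\nabla_a\Psi=\frac{\nabla h(a)-s(\Psi)}{1+s'(\Psi)^\top a}=-s(r)+O(\varepsilon).$$
It follows that $D\bar s=M+O(\varepsilon)$, and also $\bar s(0)=0$. Therefore, in $C^1$ on the disc $\|\zeta\|\le2S$,
$$\varepsilon^{-1}V_0(\varepsilon\zeta)\to M\zeta-(1+\|\zeta\|^2)\zeta=Y(\zeta)\qquad(\varepsilon\to0).$$

Fix $\varepsilon$ small, and then take $\delta$ small in Lemma 2. By Fact 4(b), the disc
$$\mathcal B=\{(\xi,0):\|\delta\xi\|\le2S\varepsilon\}$$
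contains a zero $m^*$ of $V$, which is a source within the plane. It also contains a periodic orbit $\mathcal O$, attracting within the plane, whose basin includes $\mathcal B\setminus\{m^*\}$. By (13), (14) and Lemma 2, $\langle\xi,V_\xi(\xi,0)\rangle<0$ outside $\mathcal B$. On $\mathcal O$ we have $\|\xi\|\ge\varepsilon/(2\delta)$, which exceeds $D$ for small $\delta$.

*Step 5: the iterates.* The function
$$X(m)=\|y\|^2+\big(\|\xi\|-\tfrac1{2S\delta}\big)_+^2$$
has a Lipschitz gradient, and $\langle\nabla X,V\rangle\le0$ by (12) and (13). By Fact 1, $X(m_t)$ converges, so the iterates are almost surely bounded.

Let $\mathcal L$ be their set of limit points, which is compact and invariant by Fact 2. At a maximizer of $\|y\|^2$ on $\mathcal L$, the derivative of $\|y\|^2$ along the flow vanishes. So (12) places $\mathcal L$ in the plane $y=0$. The same argument with $\|\xi\|^2$ gives $\mathcal L\subseteq\mathcal B$.

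By Lemma 1(i) and Fact 3, the event $\mathcal L=\{m^*\}$ has probability zero. Otherwise $\mathcal L$ contains a point attracted to $\mathcal O$, and hence contains $\mathcal O$. Then $\mathcal O$ is an attractor of the flow restricted to $\mathcal L$, and Fact 2 gives $\mathcal L=\mathcal O$. ∎

### Proof of Theorem 3

Equation (8) can be written as $\dot\theta=\Lambda(\theta)\alpha_f(\theta)$, where $\Lambda$ is the inverse Fisher matrix with its covariance block multiplied by $\lambda$ (Akimoto et al. 2010). The matrix $\Lambda$ is smooth in $\theta$. At $\theta=0$ it is diagonal, with entries $1$ for means, $2\lambda$ for variances and $\lambda$ for the other covariance entries.

Order the $n=d+d(d+1)/2$ coordinates so that $\theta_1=m[1]$, $\theta_2=\Sigma_{11}-1$ and, if $d\ge2$, $\theta_3=\Sigma_{22}-1$. Let $P_l$ be the expectation of $x[i]$ or of $x[i]x[j]-\mathbf 1\{i=j\}$, whichever corresponds to coordinate $l$. Then $P_l=\theta_l+O(\|\theta\|^2)$.

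The Hermite polynomials have generating function $e^{tx-t^2/2}$, whose expectation under $\mathcal N(a,1+v)$ is $e^{ta+t^2v/2}$. Hence
$$\mathbb E_\theta\mathrm{He}_4(x[i])=3(\Sigma_{ii}-1)^2+O(\|\theta\|^3),\qquad\mathbb E_\theta\mathrm{He}_8(x[1])=105\,\theta_2^4+O(\|\theta\|^5).$$
All these remainders are polynomials in $\theta$.

Take $b$ from Fact 4(c), and for $\delta>0$ define
$$\alpha^\delta=\sum_{\substack{1\le l<n\\l\ne2}}\big(P_{l+1}\nabla P_l-P_l\nabla P_{l+1}\big)+\nabla\,\mathbb E_\theta\Big[\frac b6\mathrm{He}_4(x[1])-\frac b{420\,\delta^2}\mathrm{He}_8(x[1])-\frac16\mathrm{He}_4(x[2])\Big].$$
The last term is omitted when $d=1$. As $\delta\to0$, the rescaled field $\delta^{-1}\Lambda(\delta\zeta)\alpha^\delta(\delta\zeta)$ converges, in $C^1$ on compact sets, to a product of two systems. The first is the Rayleigh system in $(\zeta_1,\zeta_2)$. The second, present when $d\ge2$, is
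$$\dot\zeta_3=\Lambda_3(\zeta_4-\zeta_3),\qquad\dot\zeta_l=\Lambda_l(\zeta_{l+1}-\zeta_{l-1})\quad(4\le l\le n),$$
where $\zeta_{n+1}=0$ and $\Lambda_l=\Lambda_{ll}(0)>0$.

Along this linear system, $\sum_{l\ge3}\zeta_l^2/\Lambda_l$ has derivative $-2\zeta_3^2$. A solution with $\zeta_3\equiv0$ has $\zeta_4\equiv0$, then $\zeta_5\equiv0$, and so on. By LaSalle's principle the system is asymptotically stable, so all its eigenvalues have negative real part. The product system therefore has a hyperbolic attracting periodic orbit.

By Fact 4(a), $\Lambda\alpha^\delta$ has such an orbit near $\theta=0$ for some small $\delta$. The field $\alpha^\delta$ has the form (10). By Lemma 4 and Fact 4(a) again, a positive multiple of $\Lambda\alpha_f$ has such an orbit for some bounded, smooth, tie-free $f$. The positive multiple only rescales time. ∎

### Proof of Theorem 4

By Fatou's lemma, $J$ is coercive, so it attains its minimum $J^*$. By Lemma 5, $\nabla J$ is Lipschitz, $\mathbb E[g_t\mid\mathcal F_t]=-\nabla J(m_t)$, and
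$$\Big\|\frac{\nabla J}{w_1-w_N}-\nabla f\Big\|\le L\sqrt{Nd}.$$
Undoing the normalization $\sigma=1$ gives the last assertion of the theorem.

Since $\Delta_k\le2\|\nabla f(m_t)\|Z^*+L(Z^*)^2$, we also have
$$\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le C(1+\|\nabla J(m_t)\|^2)\le C(1+J(m_t)-J^*).$$
The divisor $A_t\in[\rho,\bar\rho]$ is determined before the population is drawn. Smoothness of $J$ therefore gives
$$\mathbb E[J(m_{t+1})-J^*\mid\mathcal F_t]\le(1+C\eta_t^2)(J(m_t)-J^*)-\frac{\eta_t}{\bar\rho}\|\nabla J(m_t)\|^2+C\eta_t^2.$$
By Fact 1, almost surely $J(m_t)$ converges and $\sum_t\eta_t\|\nabla J(m_t)\|^2<\infty$. Coercivity gives bounded iterates, and $\sum_t\eta_t=\infty$ gives $\liminf_t\|\nabla J(m_t)\|=0$.

If $f$ is convex, then $J$ is convex by Lemma 5. For any minimizer $m^*$ of $J$,
$$\mathbb E[\|m_{t+1}-m^*\|^2\mid\mathcal F_t]\le(1+C\eta_t^2)\|m_t-m^*\|^2-\frac{2\eta_t}{\bar\rho}(J(m_t)-J^*)+C\eta_t^2.$$
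Apply Fact 1 to a countable dense set of minimizers. Almost surely, $J(m_t)\to J^*$ and $\|m_t-m^*\|$ converges for every minimizer $m^*$. The bounded sequence $(m_t)$ has a limit point, which must be a minimizer. The whole sequence therefore converges to it. ∎
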